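# A Short Proof of the Sensitivity Bound for Topology Privacy in Consensus Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Consider $N$ agents that run a consensus iteration with a symmetric stochastic weight matrix, and hide this matrix by adding Laplace noise to their outputs. Katewa, Chakrabortty and Gupta determined a sufficient noise level by bounding the sensitivity of the outputs to the weights. We derive their bound, under the same assumptions, from one telescoping identity and no auxiliary lemma. The argument also replaces their factor $2(N-1)$ by $\sqrt N$. Separately, when all topologies with convergence factor at most a given $r\in(0,1)$ are admissible, we find the best constant in a sensitivity bound that is linear in the adjacency parameter.**

## I. Introduction

The outputs of a consensus network carry information about its link weights, and an eavesdropper who records them may be able to reconstruct the network. Katewa, Chakrabortty and Gupta [1] proposed to limit this leakage through Differential Privacy (DP), using the Laplace mechanism of [2] in the dynamical setting of [3]. The noise is scaled to the sensitivity, which is the largest change in the output trajectory caused by a bounded change in the weights. The main theorem of [1], Theorem 3.6, is an explicit upper bound on this quantity.

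The proof in [1] first constructs a dynamical system for the deviation from the consensus value. It then passes to the Frobenius norm and applies a perturbation theorem for functions of Hermitian matrices [4, Theorem 7]. That theorem is proved in [4] through the Daleckiĭ–Kreĭn formula for the Fréchet derivative. Later work treats parameter privacy in general linear multi-agent systems [5], [6], privacy obtained from noisy inputs [7], and topology protection by feedback [8]. Our comparison of proofs is with [1]; we have seen only the abstracts of [5] and [6].

The method used here comes from the perturbation theory of Markov chains; see Mitrophanov [9] and Szehr and Wolf [10, proof of Theorem 4]. There, a difference of matrix powers is written as a telescoping sum, and one of the two chains is shown to contract the zero-sum vectors that appear. Both ideas are standard. The resulting bounds do not decay in time, because the two chains may have different limits. For consensus matrices, the perturbation has zero row sums *and* zero column sums. The contraction therefore acts on both sides of it, which gives the decay required in [1].

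This note makes two contributions. The first is a direct proof of the bound of [1], with a smaller constant (Theorem 3.3). The second, which is not needed for that proof, is the best possible constant for the class of all topologies with convergence factor at most $r\in(0,1)$ (Proposition 3.6).

## II. Problem Formulation

This section recalls the model and the privacy requirement of [1].

### A. Mathematical Notation

We write $\|\cdot\|_p$ for the vector $p$-norm and for the matrix norm it induces. The spectral radius of $A$ is $\rho(A)$, which equals $\|A\|_2$ for symmetric $A$. The all-ones vector in $\mathbb R^N$ is $\mathbf 1$, and $J=\mathbf 1\mathbf 1^\top/N$ is the averaging matrix. The vector $y[0:T]$ stacks $y(0),\dots,y(T)$. Finally,

$$S_r(m)=\sum_{k=1}^{m}kr^{k-1},$$

with the conventions $0^0=1$ and $S_r(0)=0$.

### B. Consensus Algorithm

We take $N\ge2$, since a single agent has only one topology and zero sensitivity. The network is at rest at time $0$, and an impulse moves it to a state $x(1)$ that does not depend on the weights. Thus

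$$x(0)=0,\qquad x(k+1)=Px(k)\quad(k\ge1),\qquad y_P(k)=Cx(k).\tag{1}$$

In [1], $C$ is diagonal and $x(1)=B\triangleq[1,0,\dots,0]^\top$. We allow any $C\in\mathbb R^{N\times N}$ and $x(1)\in\mathbb R^N$.

*Assumptions A1:* The matrix $P$ is symmetric and irreducible, its entries are non-negative, its diagonal is positive, and its rows sum to one.

A matrix satisfying A1 is called a *topology*, and $\rho(P-J)$ is its *convergence factor*. Let $\mathcal P$ be any non-empty set of topologies, regarded as the admissible ones, and put

$$\rho_{max}=\sup_{P\in\mathcal P}\rho(P-J).$$

### C. Differential Privacy of the Topology

*Definition 2.1 (Adjacency):* For $\beta\ge0$, we call $P,Q\in\mathcal P$ *$\beta$-adjacent* when $\|P-Q\|_2\le\beta$.

The agents release the noisy outputs

$$\mathcal M:\qquad \tilde y_P(k)=y_P(k)+n(k).\tag{2}$$

*Definition 2.2 (Differential Privacy):* Let $\epsilon>0$ and $T\ge1$. We call $\mathcal M$ *$\epsilon$-differentially private up to time $T$* when

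$$\mathbb P\big[\tilde y_P[0:T]\in U\big]\le e^\epsilon\,\mathbb P\big[\tilde y_Q[0:T]\in U\big]$$

for every $\beta$-adjacent pair $P,Q$ and every Borel set $U\subseteq\mathbb R^{N(T+1)}$.

*Problem Objective:* We seek an explicit noise level that meets Definition 2.2, with a proof from first principles.

## III. Differential Privacy Mechanism

We first recall how the noise level is set by the sensitivity. We then bound the sensitivity and examine how tight the bound is.

### A. The Noise Mechanism

*Definition 3.1:* The *sensitivity* over the horizon $T\ge1$ is

$$\Delta(T)=\sup\big\|y_P[0:T]-y_Q[0:T]\big\|_1,$$

where the supremum runs over all $\beta$-adjacent $P,Q\in\mathcal P$.

The next result is the usual Laplace mechanism [2], [3]. We include its standard proof for completeness.

*Theorem 3.2:* Suppose that the noise components $n_i(k)$ are independent with density $\frac1{2c}e^{-|t|/c}$, where $c>0$ and $c\ge\Delta(T)/\epsilon$. Then $\mathcal M$ is $\epsilon$-differentially private up to time $T$.

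*Proof:* The density of $\tilde y_P[0:T]$ at $z$ is $(2c)^{-N(T+1)}\exp(-\|z-y_P[0:T]\|_1/c)$. By the triangle inequality, the densities of two adjacent topologies have ratio at most $e^{\Delta(T)/c}\le e^\epsilon$. Now integrate over $U$. ■

### B. Characterizing Privacy Level

The last expression in (3) below is the bound of [1, Theorem 3.6].

*Theorem 3.3:* For every non-empty set $\mathcal P$ of matrices satisfying A1, every $\beta\ge0$ and every $T\ge1$,

$$\begin{aligned}\Delta(T)&\le\sqrt N\,\|C\|_1\|x(1)\|_2\,\beta\,S_{\rho_{max}}(T-1)\\&\le2(N-1)\|C\|_1\|x(1)\|_1\,\beta\,S_{\rho_{max}}(T-1).\end{aligned}\tag{3}$$

*Proof:* Let $P,Q$ be $\beta$-adjacent and put $D=P-Q$. The rows and columns of $P$ and $Q$ sum to one, so $J$ commutes with both matrices and $JD=DJ=0$. Hence, for $k\ge1$,

$$P^k-Q^k\overset{(a)}{=}\sum_{i+j=k-1}P^iDQ^j\overset{(b)}{=}\sum_{i+j=k-1}(P-J)^iD\,(Q-J)^j,\tag{4}$$

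with $i,j\ge0$. Here (a) holds because the terms $P^{i+1}Q^j-P^iQ^{j+1}$ telescope. Step (b) holds because, when the powers are expanded, any factor $J$ can be moved next to $D$.

The matrices $P-J$ and $Q-J$ are symmetric, so their 2-norms are at most $\rho_{max}$. Each of the $k$ terms in (4) therefore has 2-norm at most $\rho_{max}^{k-1}\beta$. Since $\|z\|_1\le\sqrt N\|z\|_2$ for $z\in\mathbb R^N$,

$$\|y_P(k+1)-y_Q(k+1)\|_1=\|C(P^k-Q^k)x(1)\|_1\le\|C\|_1\sqrt N\,k\rho_{max}^{k-1}\beta\,\|x(1)\|_2 .$$

The outputs agree at times $0$ and $1$, so summing over $k=1,\dots,T-1$ gives the first inequality. The second follows from $\sqrt N\le2(N-1)$ and $\|x(1)\|_2\le\|x(1)\|_1$. ■

Theorems 3.2 and 3.3 together give the full privacy guarantee of [1].

*Remark 3.4:* The proof dispenses with three ingredients of the original.

- *The error system* [1, Lemma 3.4]. We need neither the consensus limit, nor the dynamics of the deviation from it, nor an estimate of the initial deviation. The matrix $D$ removes the consensus direction by itself.
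- *The perturbation theorem* [1, Lemma 3.5], [4]. Its role is taken by the triangle inequality applied to (4).
- *The Frobenius norm.* The original converts matrix norms from $\|\cdot\|_1$ to $\|\cdot\|_F$ to $\|\cdot\|_2$, losing $\sqrt N$ each time. We stay in the norm that defines adjacency and lose $\sqrt N$ once, on a vector.

Lemma 3.5 of [1] can itself be proved by the familiar telescoping argument. That change alone would leave the first and third ingredients in place, along with the factor $2(N-1)$.

*Remark 3.5:*

- The proof does not need $\rho_{max}<1$. This condition is a restriction on $\mathcal P$ and does not follow from A1, since the topology $(1-t)I+tJ$, $0<t\le1$, has convergence factor $1-t$. When it holds, $S_{\rho_{max}}(T-1)\le(1-\rho_{max})^{-2}$, and one noise level serves all horizons.
- Non-negativity and irreducibility were not used. The same proof covers non-symmetric matrices with unit row and column sums, provided that $\rho_{max}$ is replaced by an upper bound on $\|P-J\|_2$.

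### C. Tightness of the Bound

Identity (4) also yields the best constant. Define

$$v=(I-J)x(1),\qquad \kappa=\max\{\|Cw\|_1:\ \mathbf 1^\top w=0,\ \|w\|_2=1\},\qquad K=\kappa\|v\|_2 .$$

*Proposition 3.6:*

(i) Under the assumptions of Theorem 3.3, $\Delta(T)\le K\beta S_{\rho_{max}}(T-1)$.

(ii) Let $0<r<1$, and let $\mathcal P$ consist of all topologies with $\rho(P-J)\le r$. If $0<\beta<\min\{r,(1-r)/N\}$, then

$$K\beta S_{r-\beta}(T-1)\le\Delta(T)\le K\beta S_r(T-1).\tag{5}$$

Consequently, for this class, $KS_r(T-1)$ is the smallest $L$ such that $\Delta(T)\le L\beta$ for all $\beta>0$.

*Proof:* (i) For adjacent $P,Q$, the matrix $M=P^k-Q^k$ satisfies $JM=MJ=0$. Thus $Mx(1)=Mv$, and the entries of this vector sum to zero. By (4),

$$\|CMx(1)\|_1\le\kappa\|Mv\|_2\le Kk\rho_{max}^{k-1}\beta .$$

Summing over $k=1,\dots,T-1$ proves (i).

(ii) The upper bound follows from (i). For the lower bound we may assume $v\ne0$. Put $u=v/\|v\|_2$, and choose a maximizer $w$ in the definition of $\kappa$, with its sign chosen so that $w\ne u$. Let

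$$F=\frac{(u-w)(u-w)^\top}{\|u-w\|_2^2},\qquad E=I-J-F .$$

Since $\mathbf 1^\top(u-w)=0$, the matrices $J,E,F$ are orthogonal projectors with mutually orthogonal ranges. Since $u$ and $w$ are unit vectors, $Fu=(u-w)/2$, and so $(E-F)u=w$. Now take

$$\begin{aligned}P&=J+rE+(r-\beta)F=rI+(1-r)J-\beta F,\\ Q&=J+(r-\beta)E+rF=rI+(1-r)J-\beta E.\end{aligned}$$

Both matrices are symmetric, have unit row sums, and have convergence factor at most $r$. Their entries are positive, because the entries of an orthogonal projector have modulus at most one and $\beta<(1-r)/N$. Hence $P,Q\in\mathcal P$. Moreover,

$$P^k-Q^k=\big(r^k-(r-\beta)^k\big)(E-F).$$

The case $k=1$ shows that $P$ and $Q$ are $\beta$-adjacent. As $(E-F)x(1)=\|v\|_2w$, the mean value theorem gives

$$\|C(P^k-Q^k)x(1)\|_1=K\big(r^k-(r-\beta)^k\big)\ge K\beta k(r-\beta)^{k-1}.$$

Summing over $k$ proves (5). The last assertion follows from (i) and from letting $\beta\to0$ in (5) after dividing by $\beta$. ■

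*Remark 3.7:* Take $C=I$ and $x(1)=B$, as in the identification problem of [1]. Then $\|v\|_2^2=1-1/N$. Writing $\|w\|_1=\max_s s^\top w$ over $s\in\{\pm1\}^N$ gives

$$\kappa^2=\max_s\|(I-J)s\|_2^2=N-\min_s\frac{(\mathbf 1^\top s)^2}{N}.$$

Therefore $K=\sqrt{N-1}$ for even $N$, and $K=\sqrt{(N-1)(1-N^{-2})}$ for odd $N$. In particular, the order $\sqrt N$ in Theorem 3.3 cannot be lowered. Better bounds remain possible for large $\beta$ or for smaller classes $\mathcal P$.

## IV. Numerical Example

The simulations in [1] use $N=4$, $C=I$, $x(1)=B$, $\rho_{max}=0.7$ and $T=100$, so that $S_{0.7}(99)\approx11.11$. Table I lists the noise scale that each bound prescribes through Theorem 3.2.

| Bound | Coefficient of $\beta S_{0.7}(99)$ | Noise scale $c$ (rounded up) |
|---|---|---|
| [1, Theorem 3.6] | $6$ | $66.7\,\beta/\epsilon$ |
| Theorem 3.3 | $2$ | $22.3\,\beta/\epsilon$ |
| Proposition 3.6 | $\sqrt3$ | $19.3\,\beta/\epsilon$ |

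TABLE I: Noise Scales for the Same Privacy Guarantee

The noise variance is $2c^2$, so the two new bounds divide it by $9$ and $12$, respectively. If $\beta=0.01$ and all topologies with convergence factor at most $0.7$ are admissible, then (5) places $\Delta(100)/\beta$ between $18.0$ and $19.3$.

## V. Conclusion

The sensitivity bound of Katewa, Chakrabortty and Gupta follows from a telescoping sum and the fact that the difference of two consensus matrices has zero row and column sums. The argument lowers the dependence on the number of agents from $2(N-1)$ to $\sqrt N$. For the class of all topologies with convergence factor at most $r\in(0,1)$, the same identity gives the best sensitivity bound that is linear in the adjacency parameter.

## References

[1] V. Katewa, A. Chakrabortty and V. Gupta, "Protecting Privacy of Topology in Consensus Networks," *American Control Conference*, 2015.

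[2] C. Dwork, F. McSherry, K. Nissim and A. Smith, "Calibrating Noise to Sensitivity in Private Data Analysis," *Theory of Cryptography Conference*, pp. 265–284, 2006.

[3] J. Le Ny and G. J. Pappas, "Differentially Private Filtering," *IEEE Transactions on Automatic Control*, Vol. 59, No. 2, pp. 341–354, 2014.

[4] E. Jarlebring and E. H. Rubensson, "On the Condition Number and Perturbation of Matrix Functions for Hermitian Matrices," arXiv:1206.1762, 2012.

[5] V. Katewa, "Analysis and Design of Multi-Agent Systems under Communication and Privacy Constraints," Ph.D. dissertation, University of Notre Dame, 2016.

[6] V. Katewa, A. Chakrabortty and V. Gupta, "Differential Privacy for Network Identification," *IEEE Transactions on Control of Network Systems*, 2020.

[7] A. Campbell, A. Scaglione, H. Liu, V. Elvira, S. Peisert and D. Arnold, "Differential Privacy of Network Parameters from a System Identification Perspective," arXiv:2509.20460, 2025.

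[8] Y. Li, J. He, J. M. Hendrickx and D. V. Dimarogonas, "Preserving Topology Privacy of Network Systems by Feedback: Conditions and Distributed Design," arXiv:2605.15743, 2026.

[9] A. Yu. Mitrophanov, "Sensitivity and Convergence of Uniformly Ergodic Markov Chains," *Journal of Applied Probability*, Vol. 42, pp. 1003–1014, 2005.

[10] O. Szehr and M. M. Wolf, "Perturbation Bounds for Quantum Markov Processes and their Fixed Points," arXiv:1210.1171, 2012.
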